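# Strong Convergence Criteria for Resolvents of Monotone Operators without Zeros

Claude

*Autonomous unpublished manuscript*

Let $f$ be a Legendre function on a reflexive Banach space of dimension at least two, with $f$ and $f^*$ bounded on bounded sets. We characterize those $f$ for which the residuals of the associated resolvents converge strongly, as the parameter tends to infinity, for every maximal monotone operator, and we identify the limit. We also characterize those $f$ whose resolvents find approximate zeros whenever these exist. In finite dimensions, the averaged residuals of the proximal point method have the same limit if $f^*$ satisfies a doubling condition, but not in general.

*Keywords:* Banach space, horizon gauge, Legendre function, monotone operator, resolvent, Yosida approximation

*2020 Mathematics Subject Classification:* Primary 47H05; Secondary 47J25, 52A41

## 1. Introduction

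Let $X$ be a real reflexive Banach space with dual $X^*$ and $\dim X\ge 2$. Throughout, $f:X\to\mathbb R$ is a Legendre function such that both $f$ and its Fenchel conjugate $g:=f^*$ are finite and bounded on bounded sets. Given a maximal monotone operator $A:X\to 2^{X^*}$ and a point $x\in X$, put $R_A:=\operatorname{cl}(\operatorname{ran}A)$ and, for $\lambda>0$,

$$x_\lambda=\operatorname{Res}^f_{\lambda A}(x):=(\nabla f+\lambda A)^{-1}\nabla f(x),\qquad \xi_\lambda:=\frac{\nabla f(x)-\nabla f(x_\lambda)}{\lambda}\in Ax_\lambda .$$

We call $\xi_\lambda$, the Yosida approximation of $A$ relative to $f$, the *residual*.

Butnariu, Reich and Sabach [4], following work of Kido [8] and others, proved that $x_\lambda$ converges strongly to the Bregman projection of $x$ onto $A^{-1}(0)$ as $\lambda\to+\infty$, provided that $f$ is totally convex and $A$ has a zero. The existence of a zero is often not known in advance. We therefore ask: *which functions $f$ have resolvents that behave well for all $A$, with or without zeros?* Does $\xi_\lambda$ tend to zero whenever $0\in R_A$? Does it always converge? When $0\notin R_A$, does $x_\lambda$ escape in a definite direction?

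In Hilbert space with $f=\frac12\|\cdot\|^2$, the residuals converge to the element of least norm in $R_A$. Results of this type go back to Pazy [10]; see Reich [13] for accretive operators, [3] for convergence of directions, and [7, 16] for recent work on gradient methods. Kohlberg and Neyman [9] showed that $T^nx/n$ converges strongly for all nonexpansive $T$ exactly when the dual norm is Fréchet differentiable. All these results concern a fixed metric. For nonhomogeneous $f$, the closest work we know of is that of Pesme, Dragomir and Flammarion [11] on the mirror flow of exponentially tailed classification losses in $\mathbb R^d$. They prove directional convergence, assuming that the rescaled sublevel sets of $f$ have a nondegenerate limit and that the associated margin problem has a unique solution. The idea that such a limit defines the relevant asymmetric norm is taken from their paper.

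We assume no limiting shape, and we obtain conditions which are both necessary and sufficient. Call $f$ *acute* if

$$a(f):=\liminf_{\|y\|\to+\infty}\frac{\langle\nabla f(y),y\rangle}{\|\nabla f(y)\|\,\|y\|}>0 .$$

Call $f$ *smooth at infinity* if, for each $u\neq0$, the strong limit

$$G_f(u):=\lim_{t\to+\infty,\ u'\to u}\frac{\nabla f(tu')}{\|\nabla f(tu')\|}$$

exists. Neither property follows from total convexity, even in the plane.

The answer to the first question is affirmative for all $A$ exactly when $f$ is acute (Theorem 3.1). The answer to the second is affirmative for all $A$ exactly when $f$ is acute and smooth at infinity (Theorem 3.2). In that case the limit does not depend on $x$: it is the least element of $R_A$ with respect to an asymmetric norm determined by $f$. For acute $f$, the answer to the third question is affirmative for all $A$ exactly when $f^*$ is smooth at infinity (Theorem 3.3).

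Section 2 collects our tools, and Section 3 contains the three theorems. Section 4 gives corollaries and examples. Section 5 treats the proximal point method in finite dimensions under a doubling condition, and shows that this condition cannot be omitted.

## 2. Preliminaries

### 2.1. Some facts about $f$ and its resolvents.

Under our assumptions, $f$ and $g$ are continuous, strictly convex and Gâteaux differentiable, and $\nabla g=(\nabla f)^{-1}$ (see [1]). Both gradients are bounded on bounded sets and norm-to-weak continuous (see [12]). Both functions are supercoercive; for instance, $g(z)/\|z\|\to+\infty$ as $\|z\|\to+\infty$. Hence $\|y\|$, $\|\nabla f(y)\|$ and $g(\nabla f(y))$ tend to infinity together, and $a(f)=a(g)\geq0$.

If $A$ is maximal monotone, then $\nabla f+\lambda A$ is onto (see [2] or [5, Theorem 3.4, p. 163]), so that $x_\lambda$ is well defined. Moreover, $R_A$ is convex [15]. The subdifferential of a proper, lower semicontinuous and convex function is maximal monotone (see [12]). Note that the resolvents of all constant operators exist only if $g$ is finite. Thus our assumption on $g$ is unavoidable in finite dimensions.

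Given $x$, replace $A$ by $A(x+\cdot)$ and $f$ by $f(x+\cdot)-f(x)-\langle\nabla f(x),\cdot\rangle$. This changes $x_\lambda$ to $x_\lambda-x$ and leaves $\xi_\lambda$ and $R_A$ unchanged. It translates the graph of $\nabla f$, so it affects neither $a(f)$ nor the existence and values of $G_f$ and $G_g$. We may therefore assume, when convenient, that

$$x=0,\qquad \nabla f(0)=0,\qquad f(0)=g(0)=0. \tag{1}$$

### 2.2. Some facts about gauges.

A *gauge* on a Banach space $Y$ is a sublinear function $p$ such that, for some $L\ge1$,

$$L^{-1}\|y\|\le p(y)\le L\|y\|,\qquad y\in Y. \tag{2}$$

Such a function is $L$-Lipschitz. Differentiability of a gauge always refers to nonzero points. At such points, $\langle\nabla p(y),y\rangle=p(y)$ and $\nabla p(y)\le p$ as functions on $Y$. The last assertion of the next proposition is a version of Šmulian's lemma for varying gauges.

**Proposition 2.1.** *Let $\dim Y\ge2$, and let $p_c$, $c\ge c_0$, be Gâteaux differentiable gauges which satisfy (2) with a common $L$ and equal $1$ at a common point $y_0$. Suppose that, for each $y\ne0$, the vectors $\nabla p_c(y')/\|\nabla p_c(y')\|$ converge strongly to some $G(y)$ as $c\to+\infty$ and $y'\to y$.*

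*Then $p_c$ converges pointwise to a Fréchet differentiable gauge $p$, and $\nabla p/\|\nabla p\|=G$. Moreover, if $y\neq0$, $c_n\to+\infty$ and $\zeta_n\in Y^*$, then*

$$\zeta_n\le p_{c_n}\ \text{ and }\ \liminf_n\langle\zeta_n,y\rangle\ge p(y)\quad\Longrightarrow\quad \|\zeta_n-\nabla p(y)\|\to0. \tag{3}$$

*In particular, $\nabla p_c(y)\to\nabla p(y)$ strongly.*

**Proof.** By (2), $\langle G(y),y\rangle\ge\|y\|/L^2$. Hence, as $c\to+\infty$ and $y'\to y$,

$$\nabla\log p_c(y')=\frac{\nabla p_c(y')}{\langle\nabla p_c(y'),y'\rangle}\longrightarrow Q(y):=\frac{G(y)}{\langle G(y),y\rangle}.$$

The left-hand side has norm at most $L^2/\|y'\|$. Integrate it along a polygonal path from $y_0$ to $y$ which avoids the origin. By dominated convergence, $p(y):=\lim_cp_c(y)$ exists, and $p$ is a gauge.

It follows that $\nabla p_c(y')\to\zeta:=p(y)Q(y)$. Given $\varepsilon>0$, the mean value theorem yields $\delta>0$ such that, for all large $c$,

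$$|p_c(y+d)-p_c(y)-\langle\zeta,d\rangle|\le\varepsilon\|d\|,\qquad\|d\|\le\delta .$$

Letting $c\to+\infty$, we see that $\zeta$ is the Fréchet derivative of $p$ at $y$. Finally, if $\zeta_n$ is as in (3), then for $\|d\|=\delta$ and large $n$,

$$\langle\zeta_n-\zeta,d\rangle\le p_{c_n}(y+d)-\langle\zeta_n,y\rangle-\langle\zeta,d\rangle\le p_{c_n}(y)-\langle\zeta_n,y\rangle+\varepsilon\delta .$$

Thus $\limsup_n\|\zeta_n-\zeta\|\le\varepsilon$. $\square$

### 2.3. The horizon gauge of $f$.

For $c>g(0)$, the set $K_c:=\{z\in X^*\mid g(z)\le c\}$ is a bounded, closed and convex neighborhood of the origin. Let $\sigma_c$ be its support function on $X$, and let $\gamma_c$ be its Minkowski functional on $X^*$.

At a point $z$ with $g(z)=c$, the normal cone of $K_c$ is the ray through $\nabla g(z)$. By strict convexity, every $u\ne0$ attains its maximum over $K_c$ at exactly one point. Therefore $\sigma_c$ and $\gamma_c$ are Gâteaux differentiable gauges, and

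$$\nabla\sigma_c(u)=\nabla f(tu),\qquad \nabla\gamma_c(w)=\frac{\nabla g(sw)}{\langle sw,\nabla g(sw)\rangle}, \tag{4}$$

where $t,s>0$ are determined by $g(\nabla f(tu))=c=g(sw)$. As $c\to+\infty$, the norms $\|tu\|$ and $\|sw\|$ tend to infinity uniformly in $u$ and $w$.

Fix unit vectors $u_0\in X$ and $w_0\in X^*$, and set $\rho_c:=\sigma_c(u_0)$.

**Proposition 2.2.** *Let $f$ be acute. If $f$ is smooth at infinity, then Proposition 2.1 applies to $p_c=\sigma_c/\rho_c$, with $G=G_f$. If $g$ is smooth at infinity, then it applies to $p_c=\gamma_c/\gamma_c(w_0)$, with $G=G_g$.*

**Proof.** In view of (4), only the common constant in (2) has to be found. For large $c$, (4) gives $\|\nabla\log\sigma_c(u)\|\le2/a(f)$ whenever $\|u\|=1$. The unit circle of a normed plane has length at most $8$ (see [17]), so each unit vector is joined to $u_0$ by an arc of length at most $4$ in the unit sphere. With $L_0:=e^{8/a(f)}$, it follows that $\rho_c/L_0\le\sigma_c\le L_0\rho_c$ on this sphere. Thus $K_c$ lies between the balls of radii $\rho_c/L_0$ and $L_0\rho_c$ about the origin, and $L=L_0^2$ serves for both families. $\square$

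A differentiable gauge is determined, up to a positive factor, by its normalized gradient, since the latter determines the gradient of its logarithm. When $f$ is acute and smooth at infinity, we denote by $h_f$ a Fréchet differentiable gauge with normalized gradient $G_f$, and call it the *horizon gauge* of $f$. The two limits in Proposition 2.2 are then $h_f$ and $h_g$. Exchanging the roles of $f$ and $g$ shows that, in $\mathbb R^d$, $h_f$ is a multiple of the horizon function of [11].

The polar gauge of $h_f$ is

$$N_f(w):=\sup\{\langle w,u\rangle\mid h_f(u)\le1\}.$$

It has a unique minimizer $v$ on each nonempty, closed and convex set $S\subset X^*$. Existence follows from reflexivity, and uniqueness is clear if $m:=\min_SN_f=0$. If $m>0$, separating $S$ from $\{N_f<m\}$ gives $u\in X$ such that

$$h_f(u)=1,\qquad \langle w,u\rangle\ge m\quad\text{for all }w\in S. \tag{5}$$

Each minimizer $v$ then satisfies $v/m\in\partial h_f(u)$, that is, $v=m\nabla h_f(u)$.

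### 2.4. A special class of convex functions.

All our counterexamples come from the following variant of Rockafellar's construction for cyclically monotone sets (cf. [14, Section 24]).

**Proposition 2.3.** *Let $\{(y_j,\omega_j)\}_{j\ge1}\subset X\times X^*$, let $\{M_j\}$ be nondecreasing with $\|\omega_j\|\le M_j$, and suppose that*

$$\langle\omega_i-\omega_j,y_j\rangle\ge\alpha_j:=2M_j\sum_{k<j}\|y_k\|\qquad\text{whenever } i<j. \tag{6}$$

*Then $\varphi(y):=\sup_i\{-\langle\omega_i,y\rangle-\alpha_i\}$ is proper, lower semicontinuous and convex, $-\omega_j\in\partial\varphi(y_j)$ for all $j$, and $-R_{\partial\varphi}\subset\operatorname{cl}\operatorname{conv}\{\omega_j\}$. If $\{\omega_j\}$ is bounded, then $\varphi$ is Lipschitz.*

*If, in addition to (6), the normalization (1) holds and $\nabla f(y_j)=\lambda_j\omega_j$ with $\lambda_j>0$, then $x_{\lambda_j}=y_j$ and $\xi_{\lambda_j}=-\omega_j$ for $A=\partial\varphi$.*

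**Proof.** We claim that $\langle\omega_i-\omega_j,y_j\rangle\ge\alpha_j-\alpha_i$ for all $i$ and $j$. For $i<j$ this follows from (6), and for $i>j$ from $\alpha_i-\alpha_j\ge2M_i\|y_j\|$. Hence the supremum defining $\varphi(y_j)$ is attained at $i=j$, and $-\omega_j\in\partial\varphi(y_j)$.

The inequality $\varphi(y+d)\le\varphi(y)+\sup_i\langle-\omega_i,d\rangle$ gives the Lipschitz property and, by separation, the inclusion for $R_{\partial\varphi}$. The last assertion holds because $0\in\nabla f(y_j)+\lambda_j\partial\varphi(y_j)$. $\square$

**Proposition 2.4.** *Assume (1). Let $y_n\neq0$, $\|y_n\|\to+\infty$ and $u_n=y_n/\|y_n\|$. Let $\{\omega_n\}$ be bounded, with each $\omega_n$ a positive multiple of $\nabla f(y_n)$, and suppose that*

$$\liminf_{m\to\infty}\langle\omega_n-\omega_m,u_m\rangle>0\qquad\text{for each }n. \tag{7}$$

*If $\{\omega_n\}$ (respectively, $\{u_n\}$) does not converge strongly, then there is a Lipschitz convex function $\varphi$ with $-R_{\partial\varphi}\subset\operatorname{cl}\operatorname{conv}\{\omega_n\}$ such that, for $A=\partial\varphi$, the net $\xi_\lambda$ (respectively, $x_\lambda/\|x_\lambda\|$) does not converge strongly as $\lambda\to+\infty$.*

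**Proof.** Let $\{b_n\}$ be the divergent sequence. There is $\delta>0$ such that, for each $n$, we have $\|b_m-b_n\|>\delta$ for infinitely many $m$. By (7), $\langle\omega_n-\omega_m,y_m\rangle\to+\infty$ as $m\to\infty$. We can therefore choose inductively a subsequence which satisfies (6), with $M_j=\sup_n\|\omega_n\|$, and along which consecutive terms of $\{b_n\}$ are more than $\delta$ apart. Since $\|\nabla f(y_n)\|/\|\omega_n\|\to+\infty$, Proposition 2.3 gives the result. $\square$

## 3. Strong Convergence Criteria for the Resolvent

All limits in $\lambda$ are taken as $\lambda\to+\infty$. In the proofs of this section we assume (1) and write

$$S=-R_A,\qquad z_\lambda=\nabla f(x_\lambda),\qquad w_\lambda=-\xi_\lambda=z_\lambda/\lambda\in S,\qquad u_\lambda=x_\lambda/\|x_\lambda\| .$$

Our first theorem is a dichotomy: either the residuals are asymptotically minimal up to a constant factor, or their norms can be prescribed at will along a sequence.

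**Theorem 3.1.** *The following statements are equivalent:*

(i) *$f$ is acute.*

(ii) *$\|\xi_\lambda\|\to0$ for every $x\in X$ and every maximal monotone $A$ with $0\in R_A$.*

(iii) *$\limsup_\lambda\|\xi_\lambda\|<+\infty$ for every $x\in X$ and every maximal monotone $A$.*

*More precisely, if $f$ is acute, then*

$$\limsup_{\lambda}\|\xi_\lambda\|\le \operatorname{dist}(0,R_A)/a(f). \tag{8}$$

*If $f$ is not acute, then for each $x\in X$ and each sequence of numbers $\theta_j>0$ there are $\lambda_j\to+\infty$ and a proper, lower semicontinuous and convex function $\varphi$ such that $\|\xi_{\lambda_j}\|=\theta_j$ for $A=\partial\varphi$. If $\{\theta_j\}$ is bounded, then $\varphi$ can be taken to be Lipschitz.*

**Proof.** Inequality (8) shows that (i) implies (ii) and (iii). The last assertion gives the converses: let $\theta_j$ alternate between $1$ and $1/j$ to violate (ii), and take $\theta_j=j$ to violate (iii). We prove (8) and the last assertion in four claims.

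*Claim 1: If $f$ is acute, then (8) holds. If, moreover, $0\notin R_A$, then $\|x_\lambda\|\to+\infty$ and*

$$\limsup_\lambda\langle w_\lambda-s,u_\lambda\rangle\le0\qquad\text{for all }s\in S. \tag{9}$$

Along a sequence of parameters on which $x_\lambda$ is bounded, we have $w_\lambda\to0$. This cannot happen if $0\notin R_A$. Now consider a sequence on which $\|x_\lambda\|\to+\infty$, and let $-s\in Ay$. By monotonicity,

$$\langle w_\lambda-s,u_\lambda\rangle\le\frac{\langle w_\lambda-s,y\rangle}{\|x_\lambda\|}=o(1)\,(\|w_\lambda\|+\|s\|).$$

Since $\langle w_\lambda,u_\lambda\rangle\ge(a(f)-o(1))\|w_\lambda\|$, we get $\limsup\|w_\lambda\|\le\|s\|/a(f)$. This proves (8). The same inequality then gives (9) for $s\in-\operatorname{ran}A$, and hence for $s\in S$.

For the rest of the proof, suppose that $f$ is not acute. Call a sequence of nonzero points $z_n\in X^*$ *grazing* if $\|z_n\|\to+\infty$ and its *normals* $u_n:=\nabla g(z_n)/\|\nabla g(z_n)\|$ satisfy

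$$a_n:=\langle z_n,u_n\rangle/\|z_n\|\to0.$$

Such sequences exist, and $a_n>0$ by (1).

*Claim 2: There is a grazing sequence whose normals converge weakly to some $u$, where either $u=0$ or $\langle z_n,u\rangle>0$ for all $n$.*

Take a grazing sequence with $u_n\rightharpoonup u$, and suppose that $u\ne0$. Write $\sigma_n$ for $\sigma_{g(z_n)}$. Then $\sigma_n(u_n)=\langle z_n,u_n\rangle=o(\|z_n\|)$. It suffices to find, along a subsequence, points $y_n\rightharpoonup y\neq0$ such that

$$\sigma_n(y_n)=o(\|\nabla\sigma_n(y_n)\|)\qquad\text{and}\qquad\langle\nabla\sigma_n(y_n),y\rangle>0. \tag{10}$$

Indeed, we may then assume that $\|y_n\|$ has a positive limit, and by (4) the sequence $\{\nabla\sigma_n(y_n)\}$, whose normals are $y_n/\|y_n\|$, is as required. There are two cases.

*Case (a): $\sigma_n(b)/\sigma_n(u)$ is bounded for each $b\in X$.* The functionals $z_n/\sigma_n(u)$ are pointwise bounded, hence bounded. Therefore $\sigma_n(u)/\sigma_n(u_n)\to+\infty$. For large $n$, the segment $[u_n,u]$ avoids the origin, because $u_n\rightharpoonup u\neq0$. The mean value theorem, applied to $\log\sigma_n$, gives $y_n\in[u_n,u]$ with

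$$\langle\nabla\sigma_n(y_n),u-u_n\rangle/\sigma_n(y_n)\to+\infty .$$

Clearly $y_n\rightharpoonup u$, and the first part of (10) holds. Since $u-y_n$ is a nonnegative multiple of $u-u_n$, we also have $\langle\nabla\sigma_n(y_n),u\rangle\ge\sigma_n(y_n)>0$ for large $n$.

*Case (b): $\sigma_n(b)/\sigma_n(u)\to+\infty$ along a subsequence, for some $b$.* Join $u$ to $b$ by a polygonal path which avoids the origin. By the mean value theorem, this path contains points $b_n$ with $\sigma_n(b_n)=o(\|\nabla\sigma_n(b_n)\|)$. By compactness, we may assume that $b_n\to y\ne0$ strongly.

If $\langle\nabla\sigma_n(b_n),y\rangle>0$ infinitely often, take $y_n=b_n$. If $\|\nabla\sigma_n(y)\|/\sigma_n(y)$ is unbounded, take $y_n=y$. Suppose that neither happens. For large $n$, the function $\langle\nabla\sigma_n(\cdot),y\rangle$ is continuous on $[b_n,y]$, nonpositive at $b_n$, and equal to $\sigma_n(y)$ at $y$. Choose $y_n\in[b_n,y]$ with

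$$\langle\nabla\sigma_n(y_n),y\rangle=\tfrac12\sigma_n(y)>0.$$

We have $\sigma_n(y_n)\ge\langle\nabla\sigma_n(y),y_n\rangle=(1+o(1))\sigma_n(y)$. Hence, for large $n$,

$$\|\nabla\sigma_n(y_n)\|\,\|y_n-y\|\ge\langle\nabla\sigma_n(y_n),y_n-y\rangle=\sigma_n(y_n)-\tfrac12\sigma_n(y)\ge\tfrac13\sigma_n(y_n).$$

Since $y_n\to y$ strongly, (10) follows. This proves *Claim 2*.

Fix a sequence as in *Claim 2*. Say that $\omega\in X^*$ *dominates* on an infinite set $I\subset\mathbb N$ if $\langle\omega,u_m\rangle/a_m\to+\infty$ as $m\to\infty$ in $I$.

*Claim 3: For each infinite $I\subset\mathbb N$ and each $n$, every neighborhood of $z_n$ contains a point which dominates on an infinite subset of $I$.*

If $u\ne0$, then $z_n$ itself dominates on $I$. Let $u=0$, and suppose that the claim fails. Then an open ball is covered by the closed sets

$$F_k=\{\omega\in X^*\mid\langle\omega,u_m\rangle\le ka_m\text{ for all }m\in I\},\qquad k\in\mathbb N.$$

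By Baire's theorem, some $F_k$ contains a ball, say with center $\omega$ and radius $\delta>0$. Thus $\langle\omega,u_m\rangle+\delta\le ka_m$ for all $m\in I$. This is impossible, since $u_m\rightharpoonup0$ and $a_m\to0$.

*Claim 4: There are pairs $(y_j,\omega_j)$ which satisfy (6) with $M_j=\max_{i\le j}\theta_i$, and such that $\|\omega_j\|=\theta_j$ and $\nabla f(y_j)=\lambda_j\omega_j$ with $\lambda_j>j$.*

Put $I_0=\mathbb N$. Suppose that the pairs with $i<j$ have been chosen and that all these $\omega_i$ dominate on an infinite set $I_{j-1}$. The number $\alpha_j$ in (6) is then determined. Let $U$ be the set of all $z\in X^*$ such that $\|z\|>j\theta_j$ and

$$\Big\langle\omega_i-\theta_j\frac z{\|z\|},\nabla g(z)\Big\rangle>\alpha_j\qquad\text{for all }i<j.$$

This set is open, because $\nabla g$ is locally bounded and norm-to-weak continuous. At $z=z_n$, the left-hand side equals

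$$\Big(\frac{\langle\omega_i,u_n\rangle}{a_n}-\theta_j\Big)\frac{\langle z_n,\nabla g(z_n)\rangle}{\|z_n\|}.$$

The first factor tends to $+\infty$ along $I_{j-1}$. So does the second, which is at least $g(z_n)/\|z_n\|$. Hence $U$ contains some $z_n$. By *Claim 3*, it contains a point $z$ which dominates on an infinite set $I_j\subset I_{j-1}$. Setting

$$y_j=\nabla g(z),\qquad\omega_j=\theta_jz/\|z\|,\qquad\lambda_j=\|z\|/\theta_j$$

completes the inductive step.

The last assertion of the theorem now follows from *Claim 4* and Proposition 2.3. $\square$

We can now prove our main result.

**Theorem 3.2.** *The following statements are equivalent:*

(i) *$f$ is acute and smooth at infinity.*

(ii) *$\xi_\lambda$ converges strongly for every $x\in X$ and every maximal monotone $A$.*

(iii) *There is $x\in X$ such that $\xi_\lambda$ converges strongly whenever $A$ is the subdifferential of a Lipschitz convex function on $X$.*

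*In this case the limit is the unique point $\eta_A\in R_A$ which minimizes $\eta\mapsto N_f(-\eta)$ over $R_A$.*

**Proof.** Clearly, (ii) implies (iii).

*Claim 1: If (i) holds, then $\xi_\lambda\to\eta_A$.*

By Theorem 3.1, we may assume that $0\notin S$. Put $p_c=\sigma_c/\rho_c$ and take $h_f=\lim_cp_c$. Let $v=-\eta_A$ and $m=N_f(v)$, and choose $u$ as in (5), so that $v=m\nabla h_f(u)$.

Let $c=c(\lambda):=g(z_\lambda)$, which tends to infinity. Write $w_\lambda=\mu_\lambda\zeta_\lambda$, where $\mu_\lambda=\rho_c/\lambda$ and $\zeta_\lambda=z_\lambda/\rho_c$. By (4), $\zeta_\lambda=\nabla p_c(u_\lambda)$. Using (9) and the strong convergence $\nabla p_c(u)\to v/m$, we obtain

$$\mu_\lambda p_c(u_\lambda)=\langle w_\lambda,u_\lambda\rangle\le\langle v,u_\lambda\rangle+o(1)=m\langle\nabla p_c(u),u_\lambda\rangle+o(1)\le m\,p_c(u_\lambda)+o(1).$$

Since $p_c(u_\lambda)\ge1/L$, it follows that $\limsup_\lambda\mu_\lambda\le m$. On the other hand, (5) gives

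$$m\le\langle w_\lambda,u\rangle=\mu_\lambda\langle\zeta_\lambda,u\rangle\le\mu_\lambda p_c(u),$$

and $p_c(u)\to1$. Therefore $\mu_\lambda\to m$ and $\langle\zeta_\lambda,u\rangle\to1=h_f(u)$. By (3), $\zeta_\lambda\to\nabla h_f(u)$ strongly. Hence $w_\lambda\to v$, as claimed.

*Claim 2: Statement (iii) implies (i).*

The last assertion of Theorem 3.1, applied to a bounded divergent sequence $\{\theta_j\}$, shows that $f$ is acute. Let $\|y_n\|\to+\infty$ and $u_n=y_n/\|y_n\|\to u$, and put $z_n=\nabla f(y_n)$. We have to prove that $z_n/\|z_n\|$ converges strongly. Interlacing two such sequences will then show that the limit depends only on $u$.

After discarding finitely many terms, we have $\langle z_n,u\rangle\ge\frac12a(f)\|z_n\|>0$. Thus the sequence

$$\omega_n:=\Big(1+\frac1n\Big)\frac{z_n}{\langle z_n,u\rangle}$$

is bounded, and $\langle\omega_n-\omega_m,u_m\rangle\to1/n$ as $m\to\infty$. By (iii) and Proposition 2.4, $\{\omega_n\}$ converges strongly. Its limit takes the value $1$ at $u$ and is therefore nonzero. Hence $z_n/\|z_n\|=\omega_n/\|\omega_n\|$ converges strongly. $\square$

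The direction of escape is governed by the dual condition.

**Theorem 3.3.** *Let $f$ be acute. The following statements are equivalent:*

(i) *$g=f^*$ is smooth at infinity.*

(ii) *$x_\lambda/\|x_\lambda\|$ converges strongly for every $x\in X$ and every maximal monotone $A$ with $0\notin R_A$.*

(iii) *There is $x\in X$ such that $x_\lambda/\|x_\lambda\|$ converges strongly whenever $A$ is the subdifferential of a Lipschitz convex function on $X$ and $0\notin R_A$.*

*In this case the limit is $G_g(v)$, where $v$ is any minimizer of $h_g$ over $-R_A$.*

**Proof.** Again, (ii) implies (iii).

*Claim 1: If (i) holds, then $u_\lambda\to G_g(v)$.*

Put $p_c=\gamma_c/\gamma_c(w_0)$, take $h_g=\lim_cp_c$, and let $u=\nabla h_g(v)\in X$. The minimality of $v$ gives $\langle w,u\rangle\ge h_g(v)$ for all $w\in S$. Let $c=g(z_\lambda)$ and $y_\lambda=\nabla p_c(w_\lambda)$. By (4), $y_\lambda$ is a positive multiple of $x_\lambda$, and $\|y_\lambda\|\le L$. Using (9), the bound (8), and the strong convergence $\nabla p_c(v)\to u$, we get

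$$\langle v,y_\lambda\rangle\ge\langle w_\lambda,y_\lambda\rangle-o(1)=p_c(w_\lambda)-o(1)\ge\langle w_\lambda,\nabla p_c(v)\rangle-o(1)\ge h_g(v)-o(1).$$

By (3), $y_\lambda\to u$ strongly. Thus $u_\lambda\to u/\|u\|=G_g(v)$.

*Claim 2: Statement (iii) implies (i).*

Let $t_n\to+\infty$ and $w_n\to w\ne0$. Put $y_n=\nabla g(t_nw_n)$, $u_n=y_n/\|y_n\|$ and

$$\varepsilon_n=\frac1n+\frac{2\|w_n-w\|}{a(f)\|w\|},\qquad\omega_n=(1+\varepsilon_n)w_n .$$

After discarding finitely many terms, we have $\varepsilon_n\le1$ and $\|\omega_n-w\|\le\|w\|/2$. In particular, $0\notin\operatorname{cl}\operatorname{conv}\{\omega_n\}$. Acuteness gives $\liminf_m\langle w,u_m\rangle\ge a(f)\|w\|$. Since $\omega_m\to w$,

$$\liminf_m\langle\omega_n-\omega_m,u_m\rangle\ge\varepsilon_na(f)\|w\|-2\|w_n-w\|>0 .$$

By (iii) and Proposition 2.4, $\{u_n\}$ converges strongly. By interlacing, its limit depends only on $w$. $\square$

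## 4. Consequences of the Convergence Criteria

Maximality can be replaced by the range condition introduced in [4].

**Corollary 4.1.** *Let $f$ be acute and smooth at infinity, and let $A$ be a monotone operator such that*

$$\nabla f(\operatorname{cl}(\operatorname{dom}A))\subset\operatorname{ran}(\nabla f+\lambda A)\qquad\text{for all }\lambda>0.$$

*Then, for each $x\in\operatorname{cl}(\operatorname{dom}A)$, the residuals converge strongly to the minimizer of $\eta\mapsto N_f(-\eta)$ over the closed convex hull of $\operatorname{ran}A$. In particular, this minimizer belongs to $\operatorname{cl}(\operatorname{ran}A)$.*

**Proof.** Let $B$ be a maximal monotone extension of $A$. The residuals of $A$ and $B$ at $x$ coincide, so they converge to $\eta_B$. Hence $\eta_B\in\operatorname{cl}(\operatorname{ran}A)\subset\operatorname{cl}\operatorname{conv}(\operatorname{ran}A)\subset R_B$, and the result follows. $\square$

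In finite dimensions, Theorem 3.2 has a geometric form.

**Corollary 4.2.** *Let $\dim X<\infty$. The residuals converge for every $x$ and every maximal monotone $A$ if and only if there are numbers $r_c>0$ such that, as $c\to+\infty$, the sets $K_c/r_c$ converge in the Hausdorff metric to a strictly convex body $K$ with $0\in\operatorname{int}K$. In this case $N_f$ is a multiple of the Minkowski functional of $K$.*

**Proof.** A convex body is strictly convex exactly when its support function is differentiable away from the origin. If the residuals always converge, then $\sigma_c/\rho_c\to h_f$ pointwise. These functions are equi-Lipschitz, so the convergence is uniform on the unit sphere. This is the required Hausdorff convergence.

Conversely, let $h$ be the support function of $K$. Pointwise convergence of differentiable convex functions to a differentiable limit on an open convex set implies locally uniform convergence of their gradients [14, Theorem 25.7]. Hence $\nabla\sigma_c/r_c\to\nabla h$ uniformly on the unit sphere. There $\nabla h$ is continuous, and $\langle\nabla h(u),u\rangle=h(u)$ is bounded away from zero. By (4), $f$ is acute and smooth at infinity, and we may take $h_f=h$. $\square$

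The next corollary is a counterpart, for monotone operators, of the theorem of Kohlberg and Neyman [9]. Its sufficiency parts are essentially classical, since for $x=0$ the residual is a resolvent of $A^{-1}$ with a small parameter.

**Corollary 4.3.** *Let $X$ be smooth and strictly convex, and let $f=\frac1p\|\cdot\|^p$ with $1<p<\infty$.*

(i) *The residuals converge strongly for every $x$ and every maximal monotone $A$ if and only if the norm of $X$ is Fréchet differentiable.*

(ii) *The directions $x_\lambda/\|x_\lambda\|$ converge strongly for every $x$ and every maximal monotone $A$ with $0\notin R_A$ if and only if the norm of $X^*$ is Fréchet differentiable.*

**Proof.** Here $a(f)=1$, and the normalized gradients of $f$ and $g$ are the gradients of the two norms. A Gâteaux differentiable norm is Fréchet differentiable exactly when its gradient is norm-to-norm continuous [12, Proposition 2.8]. Now apply Theorems 3.2 and 3.3. $\square$

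**Example 4.4.** Both functions below are totally convex Legendre functions on $\mathbb R^2$, so the theorem of [4] applies to them.

(a) Let $f(y)=y_1^2+y_2^4$. (Its degenerate shape at infinity is noted in [11].) At $y=(t^2,t)$ we have $\langle\nabla f(y),y\rangle=6t^4$, while $\|\nabla f(y)\|\,\|y\|\sim4t^5$. Thus $f$ is not acute. By Theorem 3.1, there is a Lipschitz convex function with arbitrarily small subgradients whose residuals do not tend to zero.

(b) Let $f(y)=\frac12\|y\|^2+\varepsilon y_1y_2\sin\log(1+\|y\|^2)$. For small $\varepsilon>0$, the Hessian of $f$ is uniformly as close to the identity as we please, and $f$ is acute. However, $\nabla f(t,0)=t\,(1,\varepsilon\sin\log(1+t^2))$, so $f$ is not smooth at infinity. By Theorem 3.2, the residuals of some Lipschitz convex function diverge.

## 5. An Extension to the Proximal Point Method

We now consider the iteration $x_k=\operatorname{Res}^f_{\lambda_kA}(x_{k-1})$ (see [6]). In the quadratic Hilbert space case, iterates and resolvents escape with the same asymptotic velocity. The following theorem extends this fact under a doubling condition.

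**Theorem 5.1.** *Let $\dim X<\infty$, let $f$ be acute and smooth at infinity, and suppose that there is $C>1$ such that*

$$g(2z)\le Cg(z)\qquad\text{whenever }\|z\|\text{ is large enough}. \tag{11}$$

*Let $A$ be maximal monotone, and let $\lambda_k>0$ satisfy $t_k:=\lambda_1+\dots+\lambda_k\to+\infty$. Then, for each $x_0\in X$,*

$$\frac{\nabla f(x_0)-\nabla f(x_k)}{t_k}\longrightarrow\eta_A .$$

**Proof.** Put $z_k=\nabla f(x_k)$. Then $z_k=z_{k-1}+\lambda_kw_k$ with $-w_k\in Ax_k$, so $(z_k-z_0)/t_k\in-R_A$ by convexity. It suffices to show that

$$\limsup_kN_f(z_k)/t_k\le N_f(s)\qquad\text{whenever }-s\in Ay\text{ for some }y. \tag{12}$$

Indeed, $\{z_k/t_k\}$ is then bounded, and each of its cluster points minimizes $N_f$ over $-R_A$.

Replacing $f$ and $A$ by $f(y+\cdot)$ and $A(y+\cdot)$, we may assume that $y=0$. This does not change $z_k$ or $G_f$. It subtracts a linear function from the supercoercive function $g$, so (11) persists with a new $C$. Monotonicity now gives $\langle s-w_k,x_k\rangle\ge0$. Since $x_k=\nabla g(z_k)$, it follows that

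$$g(z_k)\le g(z_{k-1}+\lambda_ks). \tag{13}$$

Take $h_f=\lim_c\sigma_c/\rho_c$, and fix a small $\delta>0$. By uniform convergence on the unit sphere and by (11), there is $c_0>\max\{0,g(0)\}$ such that, for $c\ge c_0$,

$$(1-\delta^2)\rho_ch_f\le\sigma_c\le(1+\delta^2)\rho_ch_f\qquad\text{and}\qquad2K_c\subset K_{Cc}. \tag{14}$$

The function $c\mapsto\rho_c$ is nondecreasing and concave, hence continuous. Define

$$\kappa(c)=\frac{\big[(1-\delta^2)\rho_{(1+\delta)c}-(1+\delta^2)\rho_c\big]_+}{\delta c},\qquad T(c)=\int_{c_0}^{\max\{c,c_0\}}\kappa(t)\,dt .$$

*Claim 1: $T(g(z_k))\le T(g(z_0))+t_kN_f(s)$.*

Let $g(z)=c>c_0$ and $b=\nabla g(z)$. For $z'\in K_{(1+\delta)c}$ we have $\langle z'-z,b\rangle\le g(z')-g(z)\le\delta c$. Thus $\sigma_{(1+\delta)c}(b)-\sigma_c(b)\le\delta c$, and (14) gives $\kappa(c)h_f(b)\le1$. Consequently, the derivative of $T\circ g$ at $z$ in the direction $s$ is $\kappa(c)\langle s,b\rangle\le N_f(s)$.

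The function $T\circ g$ is continuous and nonnegative, and it vanishes where $g\le c_0$. Therefore $T(g(z+\tau s))\le T(g(z))+\tau N_f(s)$ for all $z$ and all $\tau\ge0$. Since $T$ is nondecreasing, the claim follows from (13) by induction.

*Claim 2: $T(c)\ge\beta(\delta)\rho_c-O(1)$ for $c\geq c_0$, where $\beta(\delta)\to1$ as $\delta\to0$.*

By (14), $\rho_{Cc}\ge2\rho_c$. Splitting the integral at the points $c/C^j$, we get $\int_{c_0}^c\rho_t\,dt/t\le2\rho_c\log C$. Hence

$$\begin{aligned}\delta T(c)&\ge(1-\delta^2)\int_c^{(1+\delta)c}\rho_t\frac{dt}t-2\delta^2\int_{c_0}^c\rho_t\frac{dt}t-O(1)\\&\ge\big[(1-\delta^2)\log(1+\delta)-4\delta^2\log C\big]\rho_c-O(1).\end{aligned}$$

This proves *Claim 2*.

By (14), $N_f(z)\le(1+\delta^2)\rho_{g(z)}$ outside the bounded set $K_{c_0}$. The two claims therefore give

$$\limsup_kN_f(z_k)/t_k\le(1+\delta^2)N_f(s)/\beta(\delta).$$

Letting $\delta\to0$, we obtain (12). $\square$

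Without (11), the iterates can escape strictly faster than the resolvents, even when the horizon gauge is Euclidean.

**Proposition 5.2.** *On the Euclidean plane there are a function $f$, acute and smooth at infinity with $h_f=\|\cdot\|$, and a subdifferential $A=\partial\varphi$, such that $\eta_A=-(2,0)$, while some proximal point sequence with unit steps satisfies $(\nabla f(x_0)-\nabla f(x_k))/k\to-(3,0)$.*

**Proof.** Put $z_0=0$ and, for $k\ge1$,

$$z_k=\big(3k,(-1)^kk^{2/3}\big),\qquad\ell_k=k^{2/3}+(k-1)^{2/3},$$

$$\omega_k=z_k-z_{k-1}=\big(3,(-1)^k\ell_k\big),\qquad u_k=\big(1,-2(-1)^k/\ell_k\big).$$

Also put $\omega_0=(2,0)$. Then $\|u_k\|\to1$, $\langle\omega_k,u_k\rangle=1$ and $\langle z_k,u_k\rangle\ge3k-2$. For $1\le i<k$ we have $\ell_k-\ell_i\ge\frac43k^{-1/3}$ and $\langle\omega_i-\omega_k,u_k\rangle\ge2(\ell_k-\ell_i)/\ell_k$. Together with $\langle\omega_0,u_k\rangle=2$, this gives

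$$\langle\omega_i-\omega_k,u_k\rangle\ge1/k,\qquad0\le i<k. \tag{15}$$

In particular, $\langle z_i-z_k,u_k\rangle\le-1$ for $i<k$.

Let $\psi$ be continuous and strictly increasing on $[0,+\infty)$, with $\psi(0)=0$ and $\psi(t)=\exp(t^2/9-t^{3/2})$ for large $t$. Define

$$g(z)=\int_0^{\|z\|}\psi(t)\,dt+\sum_{k\ge1}e^{k^2}\big[\langle z-z_k,u_k\rangle+\tfrac12\big]_+^2 .$$

The $k$-th term vanishes unless $\|z\|\,\|u_k\|>3k-\frac52$. Hence the sum is locally finite, $g$ is strictly convex and continuously differentiable, and $\log g(z)\sim\|z\|^2/9$ as $\|z\|\to+\infty$. Thus $f:=g^*$ satisfies our standing assumptions, and $K_c/(3\sqrt{\log c})$ converges to the unit disc. By Corollary 4.2 and Theorem 3.2, $f$ is acute and smooth at infinity, with $h_f=\|\cdot\|$.

Let $y_k=\nabla g(z_k)$. The terms of the sum with index greater than $k$ contribute nothing to this gradient, and the $k$-th term contributes $e^{k^2}u_k$. The earlier terms contribute $O(k^2e^{(k-1)^2})$. The integral contributes a vector of norm $\psi(\|z_k\|)$, which is at most $e^{k^2-4k^{3/2}}$ for large $k$. Therefore

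$$y_k=e^{k^2}\big(u_k+O(e^{-k})\big).$$

By (15), there is $k_0$ such that, for $k>k_0$ and $0\le i<k$,

$$\langle\omega_i-\omega_k,y_k\rangle\ge\frac{e^{k^2}}{2k}\ge2\|\omega_k\|\sum_{1\le j<k}\|y_j\| .$$

The norms $\|\omega_k\|$ increase with $k$. Hence Proposition 2.3 applies to the sequence consisting of $(0,\omega_0)$ followed by the pairs $(y_k,\omega_k)$ with $k>k_0$. Let $A=\partial\varphi$ be the resulting operator.

The set $-R_A$ contains $(2,0)$ and lies in the half-plane $\{w\mid w_1\ge2\}$. Therefore $\eta_A=-(2,0)$. On the other hand, for $k>k_0$,

$$\nabla f(y_{k-1})=z_k-\omega_k\in\nabla f(y_k)+Ay_k .$$

Thus $x_k:=y_{k_0+k}$ is a proximal point sequence with unit steps, and $\nabla f(x_k)/k=z_{k_0+k}/k\to(3,0)$. $\square$

## References

[1] H. H. Bauschke, J. M. Borwein, P. L. Combettes: Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces, *Commun. Contemp. Math.* 3 (2001) 615–647.

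[2] H. H. Bauschke, J. M. Borwein, P. L. Combettes: Bregman monotone optimization algorithms, *SIAM J. Control Optimization* 42 (2003) 596–636.

[3] H. H. Bauschke, G. R. Douglas, W. M. Moursi: On a result of Pazy concerning the asymptotic behaviour of nonexpansive mappings, arXiv:1505.04129 (2015).

[4] D. Butnariu, S. Reich, S. Sabach: A strong convergence theorem for resolvents of monotone operators, *J. Convex Analysis* 17 (2010) 991–1006.

[5] I. Cioranescu: *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems*, Kluwer, Dordrecht (1990).

[6] J. Eckstein: Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming, *Math. Oper. Res.* 18 (1993) 202–226.

[7] H. Hirai, K. Sakabe: Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems, in: *Proc. 65th IEEE Symposium on Foundations of Computer Science* (2024).

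[8] K. Kido: Strong convergence of resolvents of monotone operators in Banach spaces, *Proc. Amer. Math. Soc.* 103 (1988) 755–758.

[9] E. Kohlberg, A. Neyman: Asymptotic behavior of nonexpansive mappings in normed linear spaces, *Israel J. Math.* 38 (1981) 269–275.

[10] A. Pazy: Asymptotic behavior of contractions in Hilbert space, *Israel J. Math.* 9 (1971) 235–240.

[11] S. Pesme, R.-A. Dragomir, N. Flammarion: Implicit bias of mirror flow on separable data, in: *Advances in Neural Information Processing Systems* 37 (2024); arXiv:2406.12763.

[12] R. R. Phelps: *Convex Functions, Monotone Operators and Differentiability*, 2nd Ed., Springer, Berlin (1993).

[13] S. Reich: On the asymptotic behavior of nonlinear semigroups and the range of accretive operators, *J. Math. Anal. Appl.* 79 (1981) 113–126.

[14] R. T. Rockafellar: *Convex Analysis*, Princeton University Press, Princeton (1970).

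[15] R. T. Rockafellar: On the virtual convexity of the domain and range of a nonlinear maximal monotone operator, *Math. Ann.* 185 (1970) 81–90.

[16] K. Sakabe: Nesterov's accelerated gradient for unbounded convex functions finds the minimum-norm point in the dual space, arXiv:2602.08618 (2026).

[17] A. C. Thompson: *Minkowski Geometry*, Cambridge University Press, Cambridge (1996).
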